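\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\mybox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}#1\end{minipage}}\end{center}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\dist}{\operatorname{dist}}

\title{Growth thresholds and worst-case cost of self-adaptive stepsizes in Tseng's splitting algorithm for monotone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tseng's splitting algorithm, with the usual self-adaptive stepsizes and no line search, for solvable monotone inclusions with an $L$-Lipschitz forward operator in Hilbert spaces. The standard convergence theory requires the permitted stepsize increments to be summable. We remove this requirement and locate the true threshold. If the stepsizes are capped, then weak convergence holds as soon as the increments tend to zero. For nonincreasing increments, this condition is also necessary for convergence on all problems. Without a cap, and again for nonincreasing increments, the threshold for the largest permitted $n$th stepsize is $\exp(\Theta(\sqrt{\ln n}))$. We also show that the original rule, which permits no increase, has superpolynomial cost in $\kappa=\gamma_0L$, where $\gamma_0$ is the initial stepsize. Reaching a fixed small relative residual takes $\exp(\Theta(\ln^2\kappa))$ iterations in the worst case. With the same rule, the projection algorithms of Tan, Zhou and Qin take $O(\ln\kappa)$ iterations.
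\end{abstract}

\noindent\textbf{MSC.} 47H05, 47J25, 65K15, 90C60.

\section{Introduction}

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem
\begin{equation}\label{P}
\text{find } x\in H \text{ such that } 0\in Fx+Gx, \tag{P}
\end{equation}
where $F:H\to H$ is monotone and $L$-Lipschitz continuous and $G:H\to2^H$ is maximal monotone. It covers the minimization of a sum of two convex functions, one of them smooth, as well as monotone variational inequalities. The forward-backward method \cite{LM,Passty} can fail on \eqref{P}. Tseng \cite{Tseng} repaired it with a second forward step.

\mybox{\textbf{Tseng (2000): Forward-Backward-Forward Algorithm.}
\begin{equation}\label{tseng}
y_n=(I+\gamma_nG)^{-1}(x_n-\gamma_nFx_n),\qquad x_{n+1}=y_n-\gamma_n(Fy_n-Fx_n).
\end{equation}}

Tseng's analysis uses either the value of $L$ or a line search. Gibali and Thong \cite{GT} and Yang and Liu \cite{YL} avoided both. They accept every step, and use the observed slope
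\[
L_n=\frac{\|Fx_n-Fy_n\|}{\|x_n-y_n\|}\qquad(L_n=0\text{ if }x_n=y_n)
\]
only to choose the next stepsize. Throughout, $\mu\in(0,1)$ and $\mu/0=\infty$.

\mybox{\textbf{Gibali and Thong (2018), Yang and Liu (2019): Nonincreasing Rule.}
\begin{equation}\label{rule0}
\gamma_{n+1}=\min\{\mu/L_n,\ \gamma_n\}.
\end{equation}}

Under \eqref{rule0}, one steep region shortens all later steps. Liu and Yang \cite{LY} therefore allowed an additive increment $\xi_n$. We also include a relative increment $\theta_n$ and an optional cap $\Gamma\in[\gamma_0,\infty]$.

\mybox{\textbf{Rule with Increments (Liu and Yang (2020) for $\theta_n=0$, $\Gamma=\infty$).}
\begin{equation}\label{rule}
\gamma_{n+1}=\min\{\mu/L_n,\ (1+\theta_n)\gamma_n+\xi_n,\ \Gamma\},\qquad \theta_n,\xi_n\ge0.
\end{equation}}

These rules are now widely used. The convergence proofs that we know for them assume $\sum_n(\theta_n+\xi_n)<\infty$. This makes $\{\gamma_n\}$ convergent, so that only finitely many steps move away from a solution. The argument leaves two questions open. First, is summability needed? It gives the stepsize a finite budget for growth, so a stepsize that has become too small may never recover. Second, how much harm do the exceptional steps cause? The second question is suggested by the work of Tan, Zhou and Qin \cite{TZQ}. They combined \eqref{tseng} and \eqref{rule0} with inertia and with the hybrid and shrinking projections of \cite{NT,TTK}, and proved strong convergence. Their experiments favored the projection algorithms over those of \cite{GT}, but they gave no complexity bounds.

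We answer both questions. All implied constants below depend only on $\mu$.
\begin{enumerate}[(1)]
\item If $\Gamma<\infty$ and $\theta_n+\xi_n\to0$, at any speed, then \eqref{tseng} with \eqref{rule} converges weakly on every solvable problem \eqref{P}. For nonincreasing $\{\theta_n\}$ and $\{\xi_n\}$ this condition is also necessary. In finite dimensions, vanishing nonsummable increments make the stepsize recover to the level set by the cap and the \emph{local} Lipschitz constant at the limit (Theorems \ref{thm:conv} and \ref{thm:main}).
\item Let $\Gamma=\infty$, let the increments be nonincreasing, and let $\Gamma_n$ be the largest value of $\gamma_n$ that \eqref{rule} permits. Convergence holds on all solvable problems if $\limsup_n\ln\Gamma_n/\sqrt{\ln n}$ is small enough, and fails on some problem if it is large enough. For example, the Liu--Yang rule with $\xi_n=(n+1)^{-s}$, $s\ge0$, always converges if and only if $s\ge1$ (Theorem \ref{thm:main}).
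\item Under \eqref{rule0}, the largest factor by which the distance to a solution can grow is
\[
\exp\Big((1+o(1))\frac{\ln^2\kappa}{2\ln(1/\mu)}\Big)\qquad\text{as }\kappa=\gamma_0L\to\infty.
\]
A fixed relative residual $\varepsilon<1/2$ costs $\exp(\Theta(\ln^2\kappa))$ iterations in the worst case. The algorithms of \cite{TZQ} need only $O(\ln\kappa+\varepsilon^{-2})$ (Theorems \ref{thm:cost} and \ref{thm:proj}).
\end{enumerate}

Without summability, nothing bounds the number of steps that move away from the solutions. Our proof shows that each such step is paid for by the progress of the steps shortly before it. To see this, we compare the iterates with exact proximal point sequences started at each of these earlier times.

Stepsizes that grow without line search are known for other iterations. Examples are Malitsky's golden ratio algorithm \cite{Mal}, the adaptive gradient method of Malitsky and Mishchenko \cite{MM}, and the method of Ou, Themelis and Latafat \cite{OTL}. These treat variational inequalities or minimization, and they need only local Lipschitz continuity. See also \cite{SK} for parameter-free extragradient methods. Our results concern the unmodified iteration \eqref{tseng} with a general $G$. We use three known ideas: Tseng's step is an inexact proximal step \cite{SS}, exact proximal residuals are nonincreasing \cite{BL}, and worst cases can be built by operator interpolation \cite{RTBG}.

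Section \ref{sec2} collects standard facts. Section \ref{sec3} contains the results and their proofs. Section \ref{sec4} gives explicit examples, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $\mathcal P_X$ for the metric projection onto a nonempty closed convex set $X$. An operator $T$ is \emph{cocoercive} if $\langle Tq-Tq',q-q'\rangle\ge c\|Tq-Tq'\|^2$ for some $c>0$ and all $q,q'$. It is then monotone and $1/c$-Lipschitz continuous.

\begin{lemma}[\cite{BC}]\label{lem:max}
Let $F$ be monotone and Lipschitz continuous on $H$, and let $G$ be maximal monotone. Then $F+G$ is maximal monotone. The resolvents of a maximal monotone operator $A$ are nonexpansive and defined on $H$. If $v_n\in Ay_n$, $v_n\to0$ and $y_n\rightharpoonup y$, then $0\in Ay$.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{lem:opial}
Let $\emptyset\ne\Omega\subset H$, and let $\{\epsilon_n\}$ be nonnegative and summable. Suppose that $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\epsilon_n$ for all $p\in\Omega$ and all $n$. If every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.
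\end{lemma}

For pairs $P=(q,u)$ and $P'=(q',u')$ in $H\times H$, put
\[
\Delta(P,P')=\langle u-u',q-q'\rangle-\tfrac12\|u-u'\|^2.
\]
Note that $\Delta(P,P')\ge0$ if and only if $\|(q-u)-(q'-u')\|\le\|q-q'\|$. The Kirszbraun--Valentine extension theorem therefore takes the following form.

\begin{lemma}[\cite{Val}]\label{lem:ext}
Let $\mathcal D\subset H\times H$ satisfy $\Delta(P,P')\ge0$ for all $P,P'\in\mathcal D$. Then there is $T:H\to H$, cocoercive with constant $1/2$, such that $Tq=u$ for all $(q,u)\in\mathcal D$.
\end{lemma}

\section{Main Results}\label{sec3}

The standing assumptions are as follows.
\begin{description}
\item[(A1)] The set $\Omega=(F+G)^{-1}(0)$ is nonempty.
\item[(A2)] $G$ is maximal monotone, and $F$ is monotone and $L$-Lipschitz continuous with $L>0$.
\end{description}

\subsection{Convergence Without Summability}

\mybox{\textbf{Algorithm 3.1: Self-Adaptive Tseng Algorithm.}

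\textbf{Input:} $x_0\in H$, $\mu\in(0,1)$, $\gamma_0>0$, $\Gamma\in[\gamma_0,\infty]$, $\theta_n\ge0$, $\xi_n\ge0$.

For $n=0,1,\dots$, compute $y_n$ and $x_{n+1}$ by \eqref{tseng}, and $\gamma_{n+1}$ by \eqref{rule}.}

Put $A=F+G$ and $\varphi_n(\gamma)=\min\{(1+\theta_n)\gamma+\xi_n,\Gamma\}$. The largest permitted stepsizes are $\Gamma_0=\gamma_0$ and $\Gamma_{n+1}=\varphi_n(\Gamma_n)$. They form a nondecreasing sequence. We also write
\begin{gather*}
\ug=\min\{\gamma_0,\mu/L\},\qquad \eta_n=\theta_n+\xi_n/\ug,\qquad r_n=\|x_n-y_n\|,\qquad t_n=\gamma_nL_n,\\
h_n=t_n^2r_n^2,\qquad v_n=\gamma_n^{-1}(x_n-y_n)+Fy_n-Fx_n\in Ay_n.
\end{gather*}
The number $\|v_n\|$ is the \emph{residual}. The definitions give
\begin{equation}\label{basic}
\ug\le\gamma_n\le\Gamma_n,\qquad \gamma_{n+1}\le(1+\eta_n)\gamma_n,\qquad \gamma_{n+1}t_n\le\mu\gamma_n,\qquad \gamma_n\|v_n\|\le(1+t_n)r_n,
\end{equation}
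and
\begin{equation}\label{corr}
\|x_{n+1}-y_n\|\le t_nr_n.
\end{equation}
Call an index $n$ \emph{good} if $t_n^2\le\mu$, and \emph{bad} otherwise. At a bad index, $\gamma_{n+1}<\sqrt\mu\,\gamma_n$.

\begin{lemma}\label{lem:one}
If $g\in Aq$, then
\begin{equation}\label{key}
\|x_{n+1}-q\|^2\le\|x_n-\gamma_ng-q\|^2-\|x_n-y_n-\gamma_ng\|^2+h_n.
\end{equation}
In particular,
\begin{equation}\label{fejer}
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-r_n^2+h_n,\qquad\forall p\in\Omega.
\end{equation}
Moreover, if $\gamma_n,\gamma_{n+1}\le\kappa\ug$, then $t_n,t_{n+1}\le\kappa$ and $r_{n+1}\le5\kappa r_n$.
\end{lemma}

\begin{proof}
Let $x'=x_n-\gamma_ng$. Expanding the squares gives
\begin{equation}\label{ident}
\|x_{n+1}-q\|^2-\|x'-q\|^2+\|x'-y_n\|^2=\|x_{n+1}-y_n\|^2-2\langle x'-x_{n+1},y_n-q\rangle.
\end{equation}
Since $x'-x_{n+1}=\gamma_n(v_n-g)$, the inner product is nonnegative. With \eqref{corr} this proves \eqref{key}. The case $g=0$ is \eqref{fejer}.

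The bounds on $t_n$ and $t_{n+1}$ follow from $\ug L\le1$. Next, $y_n=(I+\gamma_{n+1}G)^{-1}(y_n+\gamma_{n+1}(v_n-Fy_n))$. Since the resolvent is nonexpansive,
\[
\|y_{n+1}-y_n\|\le(1+\gamma_{n+1}L)\|x_{n+1}-y_n\|+\gamma_{n+1}\|v_n\|.
\]
By \eqref{basic} and \eqref{corr},
\[
r_{n+1}\le\Big(2t_n+\gamma_{n+1}Lt_n+\frac{\gamma_{n+1}}{\gamma_n}(1+t_n)\Big)r_n\le(4\kappa+1)r_n\le5\kappa r_n.\qedhere
\]
\end{proof}

The next lemma compares the iterates with an exact proximal point sequence. We write $s_+=\max\{s,0\}$.

\begin{lemma}\label{lem:shadow}
For all $m<n$,
\[
\sum_{k=m+1}^{n}\Big[\big(r_k-\gamma_k\|v_m\|\big)_+^2-h_k\Big]\le h_m.
\]
\end{lemma}

\begin{proof}
Set $q_{m+1}=y_m$ and $g_m=v_m$. For $k>m$ let $q_{k+1}=(I+\gamma_kA)^{-1}q_k$ and $g_k=(q_k-q_{k+1})/\gamma_k$. Then $g_k\in Aq_{k+1}$ for $k\ge m$. Monotonicity gives $\langle g_{k-1}-g_k,g_k\rangle\ge0$, so $\|g_k\|\le\|g_{k-1}\|\le\|v_m\|$. Inequality \eqref{key} with $(q,g)=(q_{k+1},g_k)$ now yields
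\[
\|x_{k+1}-q_{k+1}\|^2\le\|x_k-q_k\|^2-\big(r_k-\gamma_k\|v_m\|\big)_+^2+h_k.
\]
Sum over $k$ and use $\|x_{m+1}-q_{m+1}\|^2\le h_m$.
\end{proof}

We can now bound the loss at a bad index by the gain at the preceding good indices.

\begin{lemma}\label{lem:bad}
There is $K=K(\mu)>0$ with the following property. Let $\kappa\ge2$, and put
\[
N=\exp(K\ln^2\kappa),\qquad b=\big\lceil 2\ln(e\kappa)/\ln(1/\mu)\big\rceil.
\]
Let $n\ge N$ be bad, and let $\mathcal I$ be the set of integers in $[n-N,n]$. Suppose that $\gamma_k\le\kappa\ug$ on $\mathcal I$ and that $\sum_{k\in\mathcal I}\eta_k\le1$. Then $\mathcal I$ contains at most $b$ bad indices, and
\[
h_n\le\frac{1-\mu}{2}\,2^{-b}S,\qquad\text{where }S=\sum_{k\in\mathcal I,\ k\text{ good}}r_k^2.
\]
\end{lemma}

\begin{proof}
Put
\[
\sigma=\frac{(1-\mu)^2}{288},\qquad Q=\frac{100\kappa^4}{\mu(1-\mu)},\qquad W=\bigg\lceil\Big(\frac{2(4+4Q)^b}{1-\mu}\Big)^{1/\sigma}\bigg\rceil.
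\]
Since $\ln(bW)=O(\ln^2\kappa)$ for $\kappa\ge2$, we can choose $K(\mu)$ so that $bW\le N$.

\smallskip\noindent\textit{Step 1. Counting bad indices.}
If $\mathcal I$ contains $b'$ bad indices, then $\ug\le\gamma_{n+1}\le e\mu^{b'/2}\kappa\ug$. Hence $b'\le b$. Also, $\gamma_k\le e\gamma_m$ whenever $m\le k$ are in $\mathcal I$.

\smallskip\noindent\textit{Step 2. One bad index.}
Let $j$ be bad with $n-N\le j-W$ and $j\le n$. Let $M_j$ be the sum of $h_k$ over the bad $k\in[j-W,j)$. We claim that
\begin{equation}\label{onebad}
h_j\le Q(M_j+E),\qquad\text{where }E=2^bW^{-\sigma}S.
\end{equation}
By Lemma \ref{lem:one}, $h_j\le25\kappa^4r_{j-1}^2$. So the claim holds if $r_{j-1}^2\le4M_j/(\mu(1-\mu))$. Assume the contrary. Then $j-1$ is good, since otherwise $\mu r_{j-1}^2\le h_{j-1}\le M_j$.

For $j-W-1\le m\le j-2$, let $S_m$ be the sum of $r_k^2$ over the good $k$ with $m<k<j$. Then $S_m\ge S_{j-2}=r_{j-1}^2$, and so $M_j\le\frac{1-\mu}4S_m$.

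Let $m\in[j-W,j-2]$ be good. For $m<k<j$ we have $\gamma_k\|v_m\|\le2er_m\le6r_m$. For $r,a\ge0$, convexity of the square gives
\[
(r-a)_+^2\ge\frac{1+\mu}2r^2-\frac2{1-\mu}a^2.
\]
Hence the $k$th term in Lemma \ref{lem:shadow} is at least $\frac{1-\mu}2r_k^2-\frac{72}{1-\mu}r_m^2$ if $k$ is good. It is at least $-h_k$ if $k$ is bad. Since $h_m\le r_m^2$, summing over $m<k<j$ gives
\[
\frac{1-\mu}2S_m\le M_j+\frac{72(j-m)}{1-\mu}r_m^2.
\]
Therefore $r_m^2\ge\sigma S_m/(j-m)$, and
\[
S_{m-1}=S_m+r_m^2\ge\Big(1+\frac{\sigma}{j-m}\Big)S_m\ge\Big(1+\frac1{j-m}\Big)^{\sigma}S_m.
\]
For each of the at most $b-1$ bad $m$ in the same range, $S_{m-1}=S_m$, and the missing factor is at most $2$. Consequently,
\[
S\ge S_{j-W-1}\ge2^{1-b}\Big(\frac{W+1}2\Big)^{\sigma}r_{j-1}^2\ge2^{-b}W^{\sigma}r_{j-1}^2.
\]
Thus $r_{j-1}^2\le E$, which proves \eqref{onebad}.

\smallskip\noindent\textit{Step 3. A cluster of bad indices.}
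Starting from $n$, pass to the preceding bad index as long as there is one within distance $W$. This produces $j_1<\dots<j_\nu=n$, with no bad index in $[j_1-W,j_1)$. If $\nu>b$, then the last $b+1$ of these indices lie in $[n-bW,n]$, contrary to Step 1. Thus $\nu\le b$ and $j_1-W\ge n-bW$. So \eqref{onebad} applies to every $j_i$.

Let $\Sigma_i=h_{j_1}+\dots+h_{j_i}$ and $\Sigma_0=0$. Since $M_{j_i}\le\Sigma_{i-1}$, we get $\Sigma_i+E\le(1+Q)(\Sigma_{i-1}+E)$. Hence
\[
h_n\le(1+Q)^bE=(2+2Q)^bW^{-\sigma}S\le\frac{1-\mu}2\,2^{-b}S.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Assume (A1) and (A2). Put $\kappa_n=\max\{2,\Gamma_n/\ug\}$ and $N_n=\exp(K\ln^2\kappa_n)$. Suppose that
\begin{equation}\label{window}
N_n\le n\quad\text{and}\quad\sum_{n-N_n\le k\le n}\eta_k\le1\qquad\text{for all large }n.
\end{equation}
This holds, in particular, if $\Gamma<\infty$ and $\theta_n+\xi_n\to0$. Then Algorithm 3.1 has the following properties.
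\begin{enumerate}[(i)]
\item The sequence $\{x_n\}$ converges weakly to some $x^*\in\Omega$, and $\sum_n\|v_n\|^2<\infty$.
\item Suppose also that $\sum_n(\theta_n+\xi_n)=\infty$ and that $x_n\to x^*$ in norm, which is automatic if $\dim H<\infty$. If $F$ is $L_*$-Lipschitz near $x^*$ with $L_*>0$, then $\gamma_n\ge\min\{\Gamma,\mu/L_*\}$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Gamma<\infty$, then $\{N_n\}$ is bounded, so $\eta_n\to0$ implies \eqref{window}. Now let \eqref{window} hold for $n\ge n_0$.

\smallskip\noindent\textit{Step 1. The losses are summable.}
Lemma \ref{lem:bad} applies to each bad $n\ge n_0$ with $\kappa=\kappa_n$. Denote its window by $\mathcal I_n$ and its bound on the number of bad indices by $b_n$. Fix a good $k$, and let $n_1<n_2<\cdots$ be the bad indices $n\ge n_0$ with $k\in\mathcal I_n$. Then $n_1,\dots,n_i\in\mathcal I_{n_i}$, so $b_{n_i}\ge i$ and $\sum_i2^{-b_{n_i}}\le1$. With $h^0=\sum_{n<n_0}h_n$, it follows for every $M$ that
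\begin{equation}\label{charge}
\sum_{n\le M,\ n\text{ bad}}h_n\le h^0+\frac{1-\mu}2\sum_{k\le M,\ k\text{ good}}r_k^2.
\end{equation}
On the other hand, summing \eqref{fejer} gives
\begin{equation}\label{energy}
(1-\mu)\sum_{k\le M,\ k\text{ good}}r_k^2+\sum_{n\le M,\ n\text{ bad}}r_n^2\le\|x_0-p\|^2+\sum_{n\le M,\ n\text{ bad}}h_n.
\end{equation}
Together, \eqref{charge} and \eqref{energy} show that $\sum_nr_n^2<\infty$ and $\sum_nh_n<\infty$.

\smallskip\noindent\textit{Step 2. Convergence.}
By \eqref{basic}, $\ug^2\|v_n\|^2\le2(r_n^2+h_n)$, so $\sum_n\|v_n\|^2<\infty$. Since $r_n\to0$, Lemma \ref{lem:max} shows that every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$. Now \eqref{fejer} and Lemma \ref{lem:opial} give (i).

\smallskip\noindent\textit{Step 3. Recovery of the stepsize.}
In case (ii), $y_n\to x^*$ as well, so $L_n\le L_*$ for large $n$. For these $n$,
\[
\gamma_{n+1}\ge\min\{\Gamma,\ \mu/L_*,\ \gamma_n+\ug\eta_n\}.
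\]
Since $\sum_n\eta_n=\infty$, the stepsize reaches $\min\{\Gamma,\mu/L_*\}$ and never falls below it again.
\end{proof}

The proof also covers the extragradient method \cite{Kor} and the subgradient extragradient method \cite{CGR}.

\begin{corollary}\label{cor:eg}
Let $G$ be the normal cone of a nonempty closed convex set $X$. Theorem \ref{thm:conv} remains true if the second formula in \eqref{tseng} is replaced by $x_{n+1}=\mathcal P_{X_n}(x_n-\gamma_nFy_n)$, where $X_n$ is closed and convex and
\[
X\subset X_n\subset\{u:\langle x_n-\gamma_nFx_n-y_n,u-y_n\rangle\le0\}.
\]
\end{corollary}

\begin{proof}
The formula for $x_{n+1}$ was used only in \eqref{corr} and \eqref{key}. Inequality \eqref{corr} holds because $y_n=\mathcal P_{X_n}(x_n-\gamma_nFx_n)$. Let $z=x_{n+1}-y_n$ and $\zeta=x_n-\gamma_nFy_n-x_{n+1}$. If $g\in Aq$, then $q\in X_n$, so $\langle\zeta,q-x_{n+1}\rangle\le0$. Also $\langle Fy_n-g,y_n-q\rangle\ge0$, since $Fy_n\in Ay_n$. Hence the right side of \eqref{ident} is at most
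\[
\|z\|^2+2\langle\zeta,z\rangle\le-\|z\|^2+2\gamma_n\langle Fx_n-Fy_n,z\rangle\le h_n.
\]
The first inequality uses $\langle x_n-\gamma_nFx_n-y_n,z\rangle\le0$. This proves \eqref{key}.
\end{proof}

\subsection{The Growth Threshold}

We now show that windows of length $\exp(\Theta(\ln^2\kappa))$ are really needed. All our counterexamples have $G=0$, so they apply to the methods of Corollary \ref{cor:eg} as well. Put $\omega=\ln(4/\mu)$ and $c_0=1/(5\omega)$.

\begin{lemma}\label{lem:div}
There is $\Lambda_0=\Lambda_0(\mu)$ with the following property. Let $L>0$. Suppose that for every $m\ge0$ there is $n\ge m$ such that $\Lambda=\frac L2\,\varphi_{n-1}\circ\dots\circ\varphi_m(\ug)$ satisfies
\begin{equation}\label{fast}
\Lambda\ge\Lambda_0\qquad\text{and}\qquad n-m+1\le\exp(c_0\ln^2\Lambda).
\end{equation}
Then there are a cocoercive $L$-Lipschitz operator $F$ on $\ell_2$ with $F0=0$ and a point $x_0$ such that Algorithm 3.1 with $G=0$ generates an unbounded sequence.
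\end{lemma}

\begin{proof}
We look for $F=\frac L2T$ with $T$ as in Lemma \ref{lem:ext}. Put $\lambda_k=L\gamma_k/2$. The algorithm then reads
\[
y_k=x_k-\lambda_kTx_k,\qquad x_{k+1}=x_k-\lambda_kTy_k,\qquad t_k=\frac{\|Tx_k-Ty_k\|}{\|Tx_k\|}.
\]
If $t_k=0$, then $\gamma_{k+1}=\varphi_k(\gamma_k)$. If $t_k\ge1$, then $\lambda_{k+1}=\mu\lambda_k/t_k$. We prescribe the values of $T$ along an orbit, together with the pair $O=(0,0)$, and then verify the hypothesis of Lemma \ref{lem:ext}. We take $\Lambda_0\ge10(4/\mu)^3$.

\smallskip\noindent\textit{Step 1. The orbit.}
Let $d_1,a_1,d_2,a_2,\dots$ be an orthonormal basis of $\ell_2$, and let $x_0=d_1$. The orbit consists of phases. In phase $j$ we write $d=d_j$, $a=a_j$ and $d'=d_{j+1}$. The phase starts at a time $m$ with $x_m=Dd$, $D>0$ and $\gamma_m\ge\ug$. Take $n$ from the hypothesis. The phase has four parts.

\emph{Drift.} For $m\le k<n$ set $Tx_k=Ty_k=gd$, where $g>0$ is fixed below. Here $t_k=0$, so the stepsizes do not depend on $g$. Since each $\varphi_k$ is nondecreasing, $\Lambda:=\lambda_n$ satisfies \eqref{fast}. Put $t^*=\big((1+\mu/4)^2+\mu^2/16\big)^{1/2}\in(1,4/3)$, and define $g$ and $D_0$ by
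\[
D_0=\mu\Lambda g\Big(\frac1{t^*}-\frac14\Big),\qquad D=D_0+g\sum_{m\le k<n}\lambda_k.
\]
Then $x_n=D_0d$, and
\begin{equation}\label{drift}
\tfrac12\mu\Lambda g\le D_0\le\tfrac34\Lambda g,\qquad D_0\le D\le(n-m+1)\Lambda g.
\end{equation}

\emph{Turn.} Set $Tx_n=gd$ and $Ty_n=-\frac{\mu g}4(d+a)$, where $y_n=(D_0-\Lambda g)d$. Then $t_n=t^*$. With $l_1=\lambda_{n+1}=\mu\Lambda/t^*$ and $s_1=\mu\Lambda g/4\ge g$, we obtain $x_{n+1}=l_1gd+s_1a$.

\emph{Burst.} Set $Tx_{n+1}=gd+s_1a$ and $Ty_{n+1}=gd-3s_1a$. For $2\le i\le J$ set $Tx_{n+i}=s_ia$ and $Ty_{n+i}=-3s_ia$. Here $l_i=\lambda_{n+i}$ and $s_{i+1}=(1+3l_i)s_i$. For $1\le i\le J$ this gives
\[
y_{n+i}=-(l_i-1)s_ia,\qquad x_{n+i+1}=s_{i+1}a.
\]
We have $t_{n+1}\in[1,4]$, and $t_{n+i}=4$ for $i\ge2$. So the $l_i$ decrease, $l_i\ge\Lambda(\mu/4)^i$, and $l_{i+1}=\mu l_i/4$ for $i\ge2$. We take $J$ as large as possible subject to $l_{J+1}\ge10$. Then $J\ge2$. With $l=l_{J+1}$ and $s=s_{J+1}$,
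\begin{equation}\label{top}
10\le l<40/\mu,\qquad g\le s_1\le s_J\le\frac{s}{12l}.
\end{equation}

\emph{Landing.} Let $\delta=\mu/100$. At $x=sa$ set $Tx=\frac sl(\frac12a-d')$, so that $y=s(\frac12a+d')$. Set $Ty=\frac sl(a-\delta d')$. The next iterate is $D'd'$ with $D'=\delta s$. This step has $t\le1$, so the next value of $\lambda$ is at least $10\mu$. The next stepsize is thus at least $\ug$, and phase $j+1$ can start.

\smallskip\noindent\textit{Step 2. The orbit is unbounded.}
Let $J_0=\lfloor\ln\Lambda/(2\omega)\rfloor$. For $i\le J_0$ we have $\Lambda(\mu/4)^i\ge\sqrt\Lambda$. If $\Lambda_0$ is large, then $J\ge J_0$, and so
\begin{equation}\label{amp}
\frac s{s_1}\ge\prod_{i\le J_0}l_i\ge\exp\Big(\frac{\ln^2\Lambda}{4\omega}-\frac{\ln\Lambda}2\Big).
\end{equation}
By \eqref{drift}, $s_1\ge\mu D/(4(n-m+1))$. With \eqref{fast} we get
\[
\frac{D'}D\ge\frac{\mu^2}{400}\exp\Big(\frac{\ln^2\Lambda}{20\omega}-\frac{\ln\Lambda}2\Big)\ge2
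\]
for large $\Lambda_0$. Thus the starting norm at least doubles from one phase to the next.

\smallskip\noindent\textit{Step 3. The pairs outside the landings.}
Let block $j$ consist of $O$ and the pairs $(q,Tq)$ from the drift, turn and burst of phase $j$. Put $\pi=q-u/2$ for a pair $(q,u)$. Then $\Delta(P,P')=\langle u-u',\pi-\pi'\rangle$. We write $\Delta_d$ and $\Delta_a$ for the contributions of the two coordinates. The coordinates of $(u,\pi)$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
point $q$ & along $d$ & along $a$\\
\midrule
$0$ & $(0,0)$ & $(0,0)$\\
$x_m,\dots,x_n$ & $(g,\ \text{positive})$ & $(0,0)$\\
$y_n$ & $(-\mu g/4,\ \text{at most }-\Lambda g/8)$ & $(-\mu g/4,\ \mu g/8)$\\
$x_{n+1}$ & $(g,\ \text{positive})$ & $(s_1,\ s_1/2)$\\
$y_{n+1}$ & $(g,\ -g/2)$ & $(-3s_1,\ -(l_1-\frac52)s_1)$\\
$x_{n+i}$, $2\le i\le J$ & $(0,0)$ & $(s_i,\ s_i/2)$\\
$y_{n+i}$, $2\le i\le J$ & $(0,0)$ & $(-3s_i,\ -(l_i-\frac52)s_i)$\\
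\bottomrule
\end{tabular}
\end{center}
Both $s_i$ and $(l_i-\frac52)s_i$ increase by at least $s_1$ at each step, because $(l_{i+1}-\frac52)s_{i+1}\ge s_{i+1}\ge3l_is_i$. The table shows that a coordinate contributes a negative term in only two cases.
\begin{itemize}
\item The point $y_n$ is compared with $0$ or a drift point. Then $\Delta_a=-\mu^2g^2/32$, while $\Delta_d\ge\mu\Lambda g^2/32$.
\item The point $y_{n+1}$ is compared with $0$ or a later burst point. Then $\Delta_d=-g^2/2$, while $\Delta_a\ge3s_1^2\ge3g^2$.
\end{itemize}
So $\Delta\ge0$ within each block. Different blocks lie in orthogonal planes, and for them $\Delta(P,P')=\Delta(P,O)+\Delta(O,P')\ge0$.

\smallskip\noindent\textit{Step 4. The landing pairs.}
The two landing pairs of phase $j$ lie in the plane spanned by $a$ and $d'$. In this plane, measure points in units of $s$ and values in units of $s/l$. The landing pairs become
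\[
P_x=\big((1,0),(\tfrac12,-1)\big),\qquad P_y=\big((\tfrac12,1),(1,-\delta)\big).
\]
The contribution of this plane to $\Delta$ becomes
\begin{equation}\label{scaled}
\frac{s^2}l\Big(\langle u-u',q-q'\rangle-\frac{\|u-u'\|^2}{2l}\Big).
\end{equation}
For $P_x$ and $P_y$ the inner product is $\frac34-\delta$ and the squared norm is at most $2$. Hence $\Delta(P_x,P_y)\ge0$.

Let $P'=(q',u')$ belong to any block. Let $\Lambda'$ and $g'$ be the quantities of phase $j+1$. By \eqref{drift}, $\Lambda'g'\le2D'/\mu=s/50$. Since $\Lambda'\ge l$, also $g'\le s/(50l)$. Together with \eqref{top}, this shows that in the new units
\begin{equation}\label{small}
q'_a\le\tfrac1{120},\qquad-\tfrac14\le u'_a\le\tfrac1{12},\qquad|q'_{d'}|\le\tfrac1{50},\qquad|u'_{d'}|\le\tfrac1{50}.
\end{equation}
The inner products in \eqref{scaled} for $(P_x,P')$ and $(P_y,P')$ are therefore at least
\[
\tfrac5{12}\cdot\tfrac{119}{120}-\tfrac{51}{50}\cdot\tfrac1{50}>\tfrac13\qquad\text{and}\qquad\tfrac{11}{12}\cdot\tfrac{59}{120}-\tfrac3{100}\cdot\tfrac{51}{50}>\tfrac13,
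\]
respectively. The squared norms are at most $2$. So \eqref{scaled} is at least $s^2/(5l)$.

Consider the remaining coordinates. If $P'$ is in neither block $j$ nor block $j+1$, they contribute $\Delta(O,P')\ge0$. Otherwise, by the table, they contribute at least $-\frac12\max\{g,g'\}^2\ge-s^2/(288l^2)$. Hence $\Delta(P_x,P')\ge0$ and $\Delta(P_y,P')\ge0$. This includes $P'=O$. Landing pairs of different phases lie in orthogonal planes, so they also satisfy $\Delta\ge0$.

Lemma \ref{lem:ext} now provides $T$, and the algorithm follows the prescribed orbit.
\end{proof}

Call the parameters of Algorithm 3.1 \emph{safe} if $\{x_n\}$ converges weakly to a solution for every problem satisfying (A1) and (A2) and every $x_0$. Call them \emph{explosive} if $\{x_n\}$ is unbounded for some $x_0$ and some solvable problem on $\ell_2$ with $F$ cocoercive and $G=0$.

\begin{theorem}\label{thm:main}
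Let $\{\theta_n\}$ and $\{\xi_n\}$ be nonincreasing. There are positive constants $\rho_1,\rho_2,c,C,\kappa_*$, depending only on $\mu$, such that the following hold.
\begin{enumerate}[(i)]
\item Let $\Gamma<\infty$. The parameters are safe if $\theta_n+\xi_n\to0$, and explosive otherwise.
\item Let $\Gamma=\infty$ and $\rho=\limsup_{n\to\infty}\ln\Gamma_n/\sqrt{\ln n}$. The parameters are safe if $\rho<\rho_1$, and explosive if $\rho>\rho_2$.
\item Let $\theta_n\equiv\theta$, $\xi_n\equiv0$, $\Gamma=\gamma_0$ and $\kappa=\gamma_0L\ge\kappa_*$. If $\theta\le\exp(-C\ln^2\kappa)$, then $\{x_n\}$ converges weakly to a solution on every problem satisfying (A1) and (A2) with this $L$. If $\theta\ge\exp(-c\ln^2\kappa)$, then $\{x_n\}$ is unbounded for one such problem and some $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first assertion is in Theorem \ref{thm:conv}. If $\theta_n+\xi_n\not\to0$, then $\inf_n(\theta_n+\xi_n)>0$. So there is $\tau>0$ with $\varphi_n(\gamma)\ge\min\{(1+\tau)\gamma,\Gamma\}$ for all $n$ and all $\gamma\le\Gamma$. Starting from $\ug$ at any time, the maps $\varphi_n$ reach $\Gamma$ within $O(\ln L)$ steps as $L\to\infty$. Thus \eqref{fast} holds with $\Lambda=L\Gamma/2$ once $L$ is large, and Lemma \ref{lem:div} applies.

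(ii) Take $\rho_1=K^{-1/2}$ and $\rho_2=c_0^{-1/2}$. Let $\rho<\rho_1$. Then $\Gamma_n=n^{o(1)}$, and $N_n\le n^\beta$ for some $\beta<1$ and all large $n$. Since the increments are nonincreasing, $\Gamma_n\ge n\gamma_0\theta_n$ and $\Gamma_n\ge n\xi_n$. Hence $\eta_n\le n^{-1+o(1)}$, and \eqref{window} follows.

Let $\rho>\rho_2$, and fix $L$ and $m$. We have $\varphi_k(\tau\gamma)\ge\tau\varphi_k(\gamma)$ for $0<\tau\le1$. So the number $\Lambda$ in Lemma \ref{lem:div} is at least $L\ug\Gamma_n/(2\Gamma_m)$. Therefore \eqref{fast} holds for infinitely many $n$.

(iii) Here $\ug=\mu/L$ and $\kappa_n=\kappa/\mu$. Condition \eqref{window} holds if $\theta(1+\exp(K\ln^2(\kappa/\mu)))\le1$, which gives the first assertion. Starting from $\ug$, the maps $\varphi_n$ reach $\Gamma$ in $\lceil\ln(\kappa/\mu)/\ln(1+\theta)\rceil$ steps. So \eqref{fast} holds with $\Lambda=\kappa/2$ if $\theta\ge\exp(-\frac{c_0}2\ln^2\kappa)$ and $\kappa$ is large.
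\end{proof}

\subsection{The Cost of the Nonincreasing Rule}

We turn to Algorithm 3.1 with the rule \eqref{rule0}. Consider all problems satisfying (A1) and (A2) with $\gamma_0L=\kappa$, and all $x_0\notin\Omega$. Put $R=\dist(x_0,\Omega)$. Over this class, let
\[
\mathcal B(\kappa)=\sup\ \sup_{n\ge0,\ p\in\Omega}\frac{\|x_n-p\|}{\|x_0-p\|},\qquad
\mathcal N(\kappa,\varepsilon)=\sup\ \min\{n:\|v_n\|\le\varepsilon LR\}.
\]

\begin{theorem}\label{thm:cost}
Fix $\mu\in(0,1)$.
\begin{enumerate}[(i)]
\item As $\kappa\to\infty$,
\[
\ln\mathcal B(\kappa)=(1+o(1))\frac{\ln^2\kappa}{2\ln(1/\mu)}.
\]
The lower bound holds already for $G=0$ and $F$ the derivative of a strongly convex function on $\mathbb R$.
\item There is $C=C(\mu)$ such that, for all large $\kappa$ and all $\varepsilon\in(0,1/2)$,
\[
\exp(c_0\ln^2\kappa)\le\mathcal N(\kappa,\varepsilon)\le\varepsilon^{-2}\exp(C\ln^2\kappa).
\]
The lower bound holds already for $G=0$ and $F$ cocoercive on $\mathbb R^2$.
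\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa\ge2$, so that $\ug=\mu/L$.

\smallskip\noindent\textit{Step 1. Upper bounds.}
Let $p\in\Omega$. Since $p=(I+\gamma_nG)^{-1}(p-\gamma_nFp)$, we have $r_n\le(2+\gamma_nL)\|x_n-p\|$. By \eqref{fejer}, the distance to $p$ can increase only if $t_n>1$. In that case $\gamma_nL>1$ and
\[
\|x_{n+1}-p\|^2\le\big(1+9(t_n^2-1)\gamma_n^2L^2\big)\|x_n-p\|^2\le(3t_n\gamma_nL)^2\|x_n-p\|^2.
\]
Number these indices by $i=0,1,\dots$. At the $i$th one, $1<\gamma_nL\le\kappa\mu^i$, so there are $O(\ln\kappa)$ of them. Since $t_n\le\gamma_n/\gamma_{n+1}$, the product of their $t_n$ is at most $\kappa/\mu$. Therefore
\[
\ln\mathcal B(\kappa)\le\sum_{i\ge0}\big(\ln\kappa-i\ln(1/\mu)\big)_++O(\ln\kappa)=\frac{\ln^2\kappa}{2\ln(1/\mu)}+O(\ln\kappa).
\]
There are also only $O(\ln\kappa)$ bad indices. Each has $h_n\le\kappa^2(2+\kappa)^2\mathcal B(\kappa)^2R^2$. By \eqref{energy} with $p=\mathcal P_\Omega x_0$, the sum of $r_n^2$ over the good indices is at most $\exp(O(\ln^2\kappa))R^2$. At a good index, $\|v_n\|\le2Lr_n/\mu$. This proves the upper bound in (ii).

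\smallskip\noindent\textit{Step 2. The lower bound in (i).}
Let $\tau\in[4/\kappa,1]$ and $\lambda_n=\kappa(\mu/(1+\tau))^n$. Let $J$ be the number of $n\ge0$ with $\tau\lambda_n\ge4$. Put $x_0=1$, and for $n<J$ put
\[
y_n=-(\lambda_n-1)x_n,\qquad x_{n+1}=(1+\tau\lambda_n)x_n.
\]
For $n<J$, both $\tau x_n$ and $|y_n|-\tau x_n=(\lambda_n-1-\tau)x_n$ are positive and increasing. Indeed, if $n+1<J$, then
\[
(\lambda_{n+1}-2)x_{n+1}\ge\tfrac12\lambda_{n+1}\tau\lambda_nx_n\ge2\lambda_nx_n.
\]
Hence there is a piecewise linear $\phi:\mathbb R\to\mathbb R$, with finitely many slopes, all in $(0,1]$, such that $\phi(x)=x$ for $x\ge0$ and $\phi(y_n)=-\tau x_n$. Let $F=L\phi$, whose only zero is $0$. By induction, the algorithm generates these points, with $t_n=1+\tau$ and $\gamma_nL=\lambda_n$. Comparing a sum with an integral, we get
\[
\ln x_J\ge\sum_{n\ge0}\Big(\ln\frac{\tau\lambda_n}4\Big)_+\ge\frac{\ln^2(\tau\kappa/4)}{2\ln((1+\tau)/\mu)}.
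\]
The choice $\tau=1/\ln\kappa$ completes the proof of (i).

\smallskip\noindent\textit{Step 3. The lower bound in (ii).}
We use the notation of Lemma \ref{lem:div} in the plane spanned by $a$ and $d'$. Start at $x_0=a$ with a burst, taking $g=0$, $s_1=1$ and $l_1=\kappa/2$. Follow it with a landing. Then \eqref{top} holds, and so does \eqref{amp} with $\Lambda=\kappa/2$. Finally, prescribe $T(\beta d')=d'$ for all $\beta\in[1,\delta s]$.

These last pairs and $O$ form a block with $\Delta\ge0$, orthogonal to the burst. They satisfy \eqref{small} for large $\kappa$. So Steps 3 and 4 of Lemma \ref{lem:div} apply, and $T$ extends to $\mathbb R^2$.

After the landing, each step has length at most $l<40/\mu$. The orbit therefore stays on the prescribed segment for at least $(\delta s-1)/l-1$ iterations. For large $\kappa$ this exceeds $\exp(c_0\ln^2\kappa)$. Every prescribed value along the orbit has norm at least $1$, and $R\le\|x_0\|=1$. Hence $\|v_n\|=\|Fy_n\|\ge LR/2$ during all these iterations.
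\end{proof}

\begin{remark}
The lower bound in (i) persists for updates $x_{n+1}=\alpha_nx_n+\beta_nz_n$ with prescribed $\alpha_n\ge0$ and $\beta_n\ge\beta\in(0,1]$, where $z_n$ is the output of Tseng's step. Indeed, $x_{n+1}\ge\beta\tau\lambda_nx_n$, and Step 2 works as long as $\beta\tau\lambda_n\ge4$. This covers the Mann-type algorithm of \cite{GT}. It also covers the viscosity algorithm of \cite{GT} with the contraction $x\mapsto x/2$ used in \cite{TZQ}.
\end{remark}

\subsection{The Hybrid and Shrinking Projection Algorithms}

Finally, we show that the algorithms of \cite{TZQ} avoid both the divergence and the superpolynomial cost.

\mybox{\textbf{Algorithm 3.2: The Projection Algorithms of \cite{TZQ} with Rule \eqref{rule}.}

\textbf{Input:} the data of Algorithm 3.1, $x_{-1}=x_0$, and $\alpha_n\in[0,1)$.

For $n=0,1,\dots$, compute
\begin{gather*}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\\
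z_n=y_n-\gamma_n(Fy_n-Fw_n).
\end{gather*}
Obtain $\gamma_{n+1}$ from \eqref{rule}, with $w_n$ in place of $x_n$ in $L_n$. Put
\begin{align*}
C_n&=\big\{u:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\mu^2\gamma_n^2/\gamma_{n+1}^2)\|w_n-y_n\|^2\big\},\\
Q_n&=\{u:\langle x_0-x_n,u-x_n\rangle\le0\}.
\end{align*}
The hybrid version sets $x_{n+1}=\mathcal P_{C_n\cap Q_n}x_0$. The shrinking version sets $x_{n+1}=\mathcal P_{C_0\cap\dots\cap C_n}x_0$.}

Here $r_n$, $t_n$ and $v_n\in Ay_n$ are also defined with $w_n$ in place of $x_n$.

\begin{theorem}\label{thm:proj}
Assume (A1) and (A2), and let $\{\theta_n\}$ and $\{\xi_n\}$ be bounded. Then both versions of Algorithm 3.2 converge strongly to $\mathcal P_\Omega x_0$. Suppose moreover that $\kappa=\gamma_0L\ge2$ and $R=\dist(x_0,\Omega)>0$, and put $\bar\eta=\sup_n\eta_n$. Then, for every $\varepsilon>0$, we have $\|v_n\|\le\varepsilon LR$ for some
\[
n\le C(\mu)\big(\ln\kappa+\varepsilon^{-2}\ln(2+\bar\eta)\big).
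\]
For the rule \eqref{rule0}, $\bar\eta=0$.
\end{theorem}

\begin{proof}
\noindent\textit{Step 1. The standard estimates \cite{NT,TTK,TZQ}.}
Each $C_n$ is closed and convex. It contains $\Omega$, by \eqref{fejer} for the step from $w_n$ to $z_n$ and the bound $t_n\le\mu\gamma_n/\gamma_{n+1}$. By induction, the characterization of projections shows in both versions that the iterates are well defined and that $\Omega\cup\{x_{n+1}\}\subset Q_n$. With $x^*=\mathcal P_\Omega x_0$ and $R=\|x^*-x_0\|$, this gives
\begin{equation}\label{proj}
\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad\|x_n-x^*\|^2\le R^2-\|x_n-x_0\|^2.
\end{equation}

\smallskip\noindent\textit{Step 2. Complexity.}
Call $n$ \emph{regular} if $\gamma_{n+1}\ge\sqrt\mu\,\gamma_n$. For such $n$ we have $t_n\le1$, and $x_{n+1}\in C_n$ yields
\[
(1-\mu)r_n^2\le\|w_n-x_{n+1}\|^2\le2\|x_{n+1}-x_n\|^2+2\|x_n-x_{n-1}\|^2.
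\]
Hence
\[
\ug^2\sum_{n\text{ regular}}\|v_n\|^2\le4\sum_{n\text{ regular}}r_n^2\le\frac{16R^2}{1-\mu}.
\]
Suppose that $M'$ of the first $M$ indices are regular. Then $\ug\le\gamma_0(1+\bar\eta)^{M'}\mu^{(M-M')/2}$, that is,
\[
M\le M'+\frac{2\ln(\gamma_0/\ug)+2M'\ln(1+\bar\eta)}{\ln(1/\mu)}.
\]
In particular, there are infinitely many regular indices. If $\kappa\ge2$ and $\|v_n\|>\varepsilon LR>0$ for all $n<M$, then $\ug=\mu/L$ and $M'\le16/((1-\mu)\mu^2\varepsilon^2)$. The stated bound follows.

\smallskip\noindent\textit{Step 3. Strong convergence.}
Along the regular indices, $v_n\to0$ and $x_n-y_n\to0$. By Lemma \ref{lem:max}, the bounded sequence $\{x_n\}$ has a weak sequential cluster point in $\Omega$. Thus $\lim_n\|x_n-x_0\|\ge R$, and \eqref{proj} gives $x_n\to x^*$.
\end{proof}

\section{Numerical Examples}\label{sec4}

The examples below are evaluated in closed form.

\begin{example}
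Take $\mu=0.9$, $\kappa=1000$ and $\tau=0.1$ in Step 2 of the proof of Theorem \ref{thm:cost}. Then $J=17$ and
\[
\ln x_{17}\ge17\ln100-136\ln(11/9)>50.9.
\]
On this strongly convex problem in one variable, the rule \eqref{rule0} multiplies the distance to the solution by more than $10^{22}$ in seventeen iterations. By \eqref{proj}, the iterates of Algorithm 3.2 are never farther from the solution than $x_0$ is.
\end{example}

\begin{example}\label{ex:cycle}
Constant increments fail even for a Huber-type function on $\mathbb R$. Let $\theta_n\equiv\theta$ and $\xi_n\equiv\xi$ with $\theta+\xi>0$. Let $\gamma_0=\Gamma=1$, and write $\varphi^k$ for the $k$th iterate of $\varphi=\varphi_n$. Choose $N\ge1$ with $\varphi^N(\mu/(1+N))=1$. The continuous map
\[
h\mapsto\sum_{k=0}^{N-1}\varphi^k\Big(\frac\mu{1+h}\Big)
\]
sends $[0,N]$ into $(0,N]$, so it has a fixed point $h$. Let $G=0$. Let $F$ equal $-h$ on $(-\infty,-\frac12]$, equal $1$ on $[\frac12,\infty)$, and be affine in between.

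From $x_0=\frac12$, Algorithm 3.1 gives $y_0=-\frac12$, $x_1=\frac12+h$ and $\gamma_1=\mu/(1+h)$. The next $N$ steps stay in $[\frac12,\infty)$ and end with $x_{N+1}=\frac12$ and $\gamma_{N+1}=1$. The orbit is periodic, and $Fx_n=1$ for all $n$.
\end{example}

\begin{example}
Table \ref{tab} applies Theorem \ref{thm:main} to several nonsummable choices. The entries hold for every $\mu\in(0,1)$ and every $\gamma_0>0$.
\end{example}

\begin{table}[h]
\centering
\caption{Algorithm 3.1 with nonsummable increments. The increment not shown is zero.}\label{tab}
\begin{tabular}{lll}
\toprule
increment & $\Gamma=\infty$ & $\Gamma<\infty$\\
\midrule
$\xi_n=(n+1)^{-1}$ & safe & safe\\
$\xi_n=(n+1)^{-s}$, $0<s<1$ & explosive & safe\\
$\theta_n=(n+2)^{-1}(\ln(n+2))^{-s}$, $\frac12<s\le1$ & safe & safe\\
$\theta_n=(n+2)^{-1}(\ln(n+2))^{-s}$, $0\le s<\frac12$ & explosive & safe\\
$\theta_n=1/\ln(n+2)$ & explosive & safe\\
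$\theta_n$ or $\xi_n$ a positive constant & explosive & explosive\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

For solvable monotone inclusions with a Lipschitz forward operator, the self-adaptive Tseng algorithm does not need summable stepsize increments. A cap and vanishing increments suffice. The limit on growth comes from short bursts of overlong steps, which can amplify the error by $\exp(\Theta(\ln^2\kappa))$. The same bursts make the worst-case cost of the nonincreasing rule superpolynomial in $\kappa$, and the projections of \cite{TZQ} reduce this dependence to an additive logarithm.

Two points remain open. Our constants $\rho_1$ and $\rho_2$ in the uncapped case do not match. Also, the unbounded orbits of Lemma \ref{lem:div} lie in $\ell_2$ and are not shown to come from gradients. The thresholds may therefore differ in a fixed dimension or for convex minimization, although Example \ref{ex:cycle} shows that constant increments can fail there too.

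\begin{thebibliography}{99}
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BL} H. Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.
\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, \emph{J. Optim. Theory Appl.} 148 (2011), 318--335.
\bibitem{GT} A. Gibali and D. V. Thong, Tseng type methods for solving inclusion problems and its applications, \emph{Calcolo} 55 (2018), article 49.
\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonom. i Mat. Metody} 12 (1976), 747--756.
\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.
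\bibitem{LY} H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, \emph{Comput. Optim. Appl.} 77 (2020), 491--508.
\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, \emph{Math. Program.} 184 (2020), 383--410.
\bibitem{MM} Y. Malitsky and K. Mishchenko, Adaptive gradient descent without descent, \emph{Proc. 37th International Conference on Machine Learning}, 2020.
\bibitem{NT} K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, \emph{J. Math. Anal. Appl.} 279 (2003), 372--379.
\bibitem{OTL} H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.
\bibitem{Passty} G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.
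\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, \emph{SIAM J. Optim.} 30 (2020), 2251--2271.
\bibitem{SK} L. Shen and F. K{\i}l{\i}n\c{c}-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662, 2026.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.
\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.} 341 (2008), 276--286.
\bibitem{TZQ} B. Tan, Z. Zhou and X. Qin, Accelerated projection-based forward-backward splitting algorithms for monotone inclusion problems, arXiv:2004.04326, 2020.
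\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{Val} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, \emph{Amer. J. Math.} 67 (1945), 83--93.
\bibitem{YL} J. Yang and H. Liu, Strong convergence result for solving monotone variational inequalities in Hilbert space, \emph{Numer. Algorithms} 80 (2019), 741--752.
\end{thebibliography}

\end{document}
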